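# Learning Markov Networks from Missing Labels without Propensities: the Exact Price of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for learning Markov network classifiers from partially annotated examples divide each observed feature by its propensity, the probability that it gets annotated. We determine the cost of not knowing the propensities. If they are at least τ, about 1/τ examples suffice when they are known, and also when running time is unlimited. We prove that a polynomial-time learner that does not know them needs about $\tau^{-\kappa}$ examples, and that this many suffice. Here κ is the capture time in a cops-and-robber game on the network, in which the cops occupy the sets of objects that are annotated together. The result holds for every graph and every family of such sets. The upper bound is attained by a sequence of convex problems. The lower bound holds for all efficient learners under the Learning With Errors assumption.

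## 1 Introduction

A Markov network (MN) classifier assigns labels to the objects of a connected graph $(\mathcal V,\mathcal E)$. Object $v$ takes a label from a finite set $\mathcal Y_v$, and a labeling $y\in\mathcal Y=\times_v\mathcal Y_v$ of an input $x$ has the score $\theta^T\phi(x,y)$, where

$$\phi(x,y)=\sum_{v\in\mathcal V}\phi_v(x,y_v)+\sum_{\{v,v'\}\in\mathcal E}\phi_{vv'}(y_v,y_{v'})\in\mathbb R^n. \tag{1}$$

Complete annotation is expensive, so $\theta$ is often learned from examples in which an annotator looked at $x$ and labeled only some objects.

There are two approaches to such data. The ramp loss [11] needs no model of the annotator and is statistically consistent [1], but it is not convex. The losses of Franc and Yermakov [7] and of Franc, Průša and Yermakov [6] are convex, but they require the probability that each object and each edge is annotated. These *propensities* are easy to estimate when they are constant. In general they are arbitrary functions of $x$.

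Can a learner be consistent and tractable without the propensities? Classical statistics suggests that it can, since likelihood inference may ignore this kind of missingness [15]. We show that the answer depends on the graph, and we give it for every graph:

1. We define the *capture cost* κ of a graph and an annotation design. In Theorem 1 we prove that κ is exactly the optimal exponent of 1/τ in the sample complexity of efficient learners.
2. We give a convex, propensity-free algorithm that attains this exponent (Theorem 2), and a matching lower bound under the Learning With Errors (LWE) assumption (Theorem 3). If only edges are guaranteed to be annotated together, which is all that [6, 7] need, then $\kappa=\lceil L/2\rceil$ on a chain of $L$ objects and $\kappa=\infty$ on every graph with a cycle.
3. We give a polynomial-time algorithm for bounded treewidth when the unknown propensities of small sets vary by at most a constant factor (Theorem 4).

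Section 2 gives the background, Section 3 presents the results, Section 4 evaluates κ on examples, and Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2 State-of-the-art

### 2.1 Supervised learning

The input $x$ has an arbitrary distribution and is given as a table of its features. The labeling is drawn from $p_{\theta^*}(y\mid x)$, where

$$p_\theta(y\mid x)\propto\exp\big(\theta^T\phi(x,y)\big). \tag{2}$$

An instance has *size* $N\ge2$ if $N$ bounds $n$, $|\mathcal V|$, every $|\mathcal Y_v|$, $\|\theta^*\|$, the norms of the local features in (1), and the bit length of their entries. Then $\|\phi(x,y)\|\le N^3$.

The goal is a classifier whose normalized Hamming risk exceeds the Bayes risk by at most $\varepsilon$. It suffices to find $\theta$ with

$$\mathbb E_x\,\mathrm{KL}\big(p_{\theta^*}(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\big)\le\varepsilon^2/2, \tag{3}$$

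or the same bound with the arguments exchanged. By Pinsker's inequality, the Bayes classifier of $p_\theta$ then has excess risk at most $\varepsilon$ for every loss with values in $[0,1]$.

**Separable data.** The data are *separable* if the true labeling always outscores every other labeling by at least 1 under $\theta^*$. In that case $p_{\sigma\theta^*}$ gives the true labeling probability at least $1-|\mathcal Y|e^{-\sigma}$, so separable data are a limit of (2).

### 2.2 Learning from partially annotated examples

**Labels missing at random.** As in [1, 6, 7], the set $Z\subseteq\mathcal V$ of annotated objects is independent of $y$ given $x$. The learner sees $(x,Z,y_Z)$. The propensity of $S\subseteq\mathcal V$ is

$$\pi_S(x)=\Pr(S\subseteq Z\mid x).$$

A *design* is a nonempty family $\mathcal S$ of nonempty subsets of $\mathcal V$ with positive integer costs $w(S)$. The annotation process is *τ-positive* if

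$$\pi_S(x)\ge\tau^{w(S)}\qquad\text{for all }S\in\mathcal S\text{ and all }x. \tag{4}$$

The basic case is $w\equiv1$. The costs $w(S)=|S|$ express the guarantee obtained when labels are revealed independently, each with probability at least τ.

Fix a graph and a design. A learner receives $N,\varepsilon,\tau$ and $m$ examples. It must reach excess risk $\varepsilon$ with probability at least $2/3$ for every instance of size $N$ and every τ-positive process. It has *exponent* α if

$$m\le\mathrm{poly}(N,1/\varepsilon)\,\tau^{-\alpha}.$$

It is *efficient* if both training and prediction take time polynomial in $N$, $1/\varepsilon$ and $1/\tau$. Its output need not be an MN classifier.

For the next two paragraphs, let $w\equiv1$ and let every object and edge lie in a set of $\mathcal S$.

**Known propensities.** The methods of [6, 7] replace $\phi(x,y)$ by the unbiased estimate

$$\sum_{v\in Z}\frac{\phi_v(x,y_v)}{\pi_{\{v\}}(x)}+\sum_{\{v,v'\}\in\mathcal E,\ v,v'\in Z}\frac{\phi_{vv'}(y_v,y_{v'})}{\pi_{\{v,v'\}}(x)}.$$

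Its second moment is at most $N^6/\tau$. Stochastic gradient ascent on the log-likelihood with this estimate is therefore an efficient learner with exponent 1.

**Unlimited time.** Without the propensities, one can maximize the marginal likelihood of each $y_v$ over the examples in which $v$ is annotated. This needs $\mathrm{poly}(N,1/\varepsilon)\,\tau^{-1}\log(2/\tau)$ examples (Lemma 1 with $\delta=0$), but the objective is not concave.

**Related work.** Efficient algorithms for Markov random fields with erased entries [8, 9] assume bounded interactions and erasures independent of the data. Robins and Ritov [14] showed that propensities can be statistically indispensable when the outcome model is unrestricted. Our outcome model is parametric, and the obstacle is computational. Gaps between the sample complexities of efficient and inefficient learners go back to [5]. We know of no earlier work that determines such a gap for learning with missing labels.

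## 3 Contributions

### 3.1 The optimal exponent

Two sets of objects *touch* if they intersect or are joined by an edge. For a connected set $C$ and $S\in\mathcal S$, let $\mathcal K(C,S)$ be the set of connected components of $\mathcal V\setminus S$ that touch $C$.

Consider the following weighted version of the jump-searching game of Seymour and Thomas [16]. A robber holds a connected region $C$, initially $\mathcal V$. In each round the cops choose $S\in\mathcal S$ and pay $w(S)$. The robber then moves to a region in $\mathcal K(C,S)$, and he is caught if there is none. The least total payment that guarantees capture satisfies

$$\kappa(C)=\min_{S\in\mathcal S}\Big[w(S)+\max_{C'\in\mathcal K(C,S)}\kappa(C')\Big]. \tag{5}$$

An empty maximum is 0, and $\kappa(C)=\infty$ if the robber can escape forever. The *capture cost* is $\kappa=\kappa(\mathcal V)$. For $w\equiv1$ it is the number of rounds.

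**Assumption (LWE).** For every polynomially bounded sequence of primes $Q=Q(d)>2d$, there is a distribution χ on the integers in $[-d,d]$ with the following property. Draw $s\sim\chi^d$. Then polynomially many samples $(a,\ a^Ts+e\bmod Q)$, with $a$ uniform in $\mathbb Z_Q^d$ and $e\sim\chi$, cannot be distinguished from uniform samples in polynomial time.

This is LWE with polynomial modulus, in normal form. It holds unless the decisional shortest vector problem can be approximated within some polynomial factor in quantum polynomial time [2, 13].

**Theorem 1.** *Assume LWE. For every connected graph and every design, the infimum of the exponents of efficient learners that are not given the propensities equals κ. If $\kappa=\infty$, no such learner exists. The same holds for separable data.*

Theorem 1 follows from Theorems 2 and 3 below.

### 3.2 Tractable learning without propensities

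Let $\partial C$ be the set of neighbors of $C$ outside $C$. The algorithm follows an optimal cop strategy backwards. It learns to fill in the regions where the robber is caught quickly, and it uses them to create training data for the other regions.

Let $\mathcal C$ consist of $\mathcal V$ and of all components $C$ of the sets $\mathcal V\setminus S$, $S\in\mathcal S$, with $\kappa(C)<\kappa$. Process the sets $C\in\mathcal C$ in increasing order of $\kappa(C)$:

1. Choose $S$ attaining the minimum in (5). Take $m_0$ fresh examples and keep those with $S\subseteq Z$.
2. In each kept example, retain $y_S$. For every $C'\in\mathcal K(C,S)$, draw the labels of $C'$ from the previously learned model $p_{\theta_{C'}}(y_{C'}\mid x,y_{\partial C'})$.
3. Find $\theta_C$ with $\|\theta_C\|\le N$ that maximizes, up to an additive error of 1, the sum of $\log p_\theta(y_C\mid x,y_{\partial C})$ over the resulting examples.

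The output is $\theta_{\mathcal V}$. Step 2 is possible because $\partial C'\subseteq S$. After it, all of $C\cup\partial C$ is labeled, since each of these objects lies in $S$ or in a component touching $C$. Step 3 maximizes a concave function, a block version of the pseudo-likelihood [3].

**Theorem 2.** *Let $\kappa<\infty$. For every instance of size $N$ and every τ-positive process, the algorithm achieves (3) with probability at least $0.9$ from*

$$m=|\mathcal S|\,N^{O(\kappa)}\,\varepsilon^{-2}\,\tau^{-\kappa}\log\frac2{\varepsilon\tau}$$

*examples. It takes $\mathrm{poly}(m,N)$ time and calls to marginal inference with some labels fixed.*

Marginal inference takes polynomial time on any fixed graph, and on any class of graphs of bounded treewidth. For separable data, apply the theorem to $\sigma\theta^*$ with $\sigma=N\log N+\log(100m/\varepsilon)$. This changes the dependence on τ only by logarithmic factors.

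### 3.3 Lower bound

In the algorithm, a stage that uses the set $S$ can multiply the error of the earlier stages by $\tau^{-w(S)}$, because their mistakes may fall on the inputs where $S$ is annotated most often. The next theorem shows that no efficient method avoids this.

**Theorem 3.** *Assume LWE, and let $k\le\kappa$ be a positive integer. No efficient learner that is not given the propensities has an exponent $\alpha<k$, either for the model (2) or for separable data.*

In particular, the bound applies to every propensity-free surrogate loss that can be minimized in polynomial time.

In the proof, the input is an LWE ciphertext lying in one of polynomially many parallel bands. A single band can be recognized by a quadratic score, an observation due to Klivans and Sherstov [10]. A periodic union of bands is pseudorandom. We arrange the bands in a forest, using a different period for each round and each move of the cops. The labeling records a play of the game. Whichever set is annotated, the robber has a move that this set does not see, and so the annotation reveals only a periodic union of bands. This concealment fails only on examples of probability about $\tau^k$.

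### 3.4 Propensities that vary by a bounded factor

When the propensities are small but comparable across inputs, the factor $\mathrm{poly}(N)/\tau$ per stage can be avoided.

**Theorem 4.** *Suppose that we are given a rooted tree decomposition with $J$ bags and depth $D$, and that every bag $S$ satisfies*

$$\tau\le\pi_S(x)\le\Gamma\,\pi_S(x')\qquad\text{for all }x,x'.$$

*Then, without knowing the propensities, one can reach excess risk $\varepsilon$ with probability at least $2/3$ from*

$$m=O\big(J^3N^8\,\Gamma^{2D}\tau^{-2}\varepsilon^{-4}\big)$$

*examples, using $\mathrm{poly}(m,N)$ time and calls to marginal inference.*

A graph of treewidth $t$ has a binary tree decomposition of depth $O(\log|\mathcal V|)$ with bags of at most $3t+3$ objects, which can be found efficiently for fixed $t$ [4]. If the condition holds for all sets of that size, the running time is $\mathrm{poly}(N,1/\varepsilon,1/\tau)\,\Gamma^{O(\log|\mathcal V|)}$. This is polynomial for constant Γ.

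## 4 Examples

Chains and the Sudoku graph are the benchmarks of [6]. The following proposition covers both graphs.

**Proposition 1.** *Let $|\mathcal V|\ge2$. The capture cost has the following values.*

| Design | Graph | Capture cost κ |
|---|---|---|
| Edges, $w\equiv1$ | tree whose longest path has $L$ objects | $\lceil L/2\rceil$ |
| Edges, $w\equiv1$ | any graph with a cycle | $\infty$ |
| Sets of size at most $r$, $w\equiv1$ | any graph | finite exactly when the treewidth is below $r$ |
| Sets of size at most $r$, $r\ge3$, $w\equiv1$ | chain of $L$ objects | between $\log_{r+1}(L+1)$ and $\lceil\log_{r-1}(L+1)\rceil$ |
| All sets, $w(S)=\lvert S\rvert$ | chain of $L$ objects | between $\log_2(L+1)$ and $3\lceil\log_2(L+1)\rceil$ |

### 4.1 Chains

The gap appears already for three objects with annotated edges. An efficient learner has exponent 1 with the propensities and exponent 2 without them. For 100 objects the exponents are 1 and 50.

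Annotating arbitrary triples lowers κ from linear to logarithmic in $L$. Since a τ-positive process with unit costs has $\Gamma\le1/\tau$, Theorem 3 also shows that the factor $\Gamma^{O(\log|\mathcal V|)}$ in Section 3.4 cannot be improved to $\Gamma^{o(\log|\mathcal V|)}$.

### 4.2 Graphs with cycles

On a triangle, a grid or the Sudoku graph, annotated edges admit no efficient propensity-free learner for general features and label sets. On a triangle, inference is a search over at most $N^3$ labelings, so the difficulty does not come from inference.

## 5 Conclusions

Labels missing at random are statistically ignorable, but ignoring the annotation process has a computational price. Under LWE, that price is exactly the exponent κ. For a family of graphs with tractable inference and designs of polynomial size, propensity-free learning in polynomial time is possible if and only if κ is bounded. An annotation protocol should therefore record its propensities, keep them comparable as in Theorem 4, or annotate sets that catch the robber quickly.

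The upper bounds assume the model (2) or separable data. The lower bound is a worst-case statement. It uses polynomially large label sets, inverse-polynomial τ, and an annotator whose choices for different objects are dependent. The optimal exponents for binary labels and for independent choices remain open.

## References

1. Antoniuk, K., Franc, V., Hlaváč, V.: Consistency of structured output learning with missing labels. ACML (2015)
2. Applebaum, B., Cash, D., Peikert, C., Sahai, A.: Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO (2009)
3. Besag, J.: Statistical analysis of non-lattice data. The Statistician 24 (1975)
4. Bodlaender, H.L., Hagerup, T.: Parallel algorithms with optimal speedup for bounded treewidth. SIAM J. Comput. 27 (1998)
5. Decatur, S., Goldreich, O., Ron, D.: Computational sample complexity. SIAM J. Comput. 29 (1999)
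6. Franc, V., Průša, D., Yermakov, A.: Consistent and tractable algorithm for Markov network learning. ECML PKDD (2022)
7. Franc, V., Yermakov, A.: Learning maximum margin Markov networks from examples with missing labels. ACML (2021)
8. Goel, S., Kane, D.M., Klivans, A.R.: Learning Ising models with independent failures. COLT (2019)
9. Hamilton, L., Koehler, F., Moitra, A.: Information theoretic properties of Markov random fields, and their algorithmic applications. NIPS (2017)
10. Klivans, A.R., Sherstov, A.A.: Cryptographic hardness for learning intersections of halfspaces. J. Comput. Syst. Sci. 75 (2009)
11. Lou, X., Hamprecht, F.A.: Structured learning from partial annotations. ICML (2012)
12. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19 (2009)
13. Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. J. ACM 56 (2009)
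14. Robins, J.M., Ritov, Y.: Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16 (1997)
15. Rubin, D.B.: Inference and missing data. Biometrika 63 (1976)
16. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Combin. Theory B 58 (1993)

## Supplementary material

### A Proof of Theorem 2

Put $\rho=4N^4+2$. The following lemma analyzes one stage.

**Lemma 1.** *Let $C,F\subseteq\mathcal V$ be disjoint, and let $p_x$ be the true law of $y_{C\cup F}$ given $x$. Define*

$$f_\theta(x,y)=\log\frac{p_{\theta^*}(y_C\mid x,y_F)}{p_\theta(y_C\mid x,y_F)},\qquad \Delta(\theta)=\mathbb E_x\mathbb E_{p_x}f_\theta.$$

*Draw $m_0$ independent inputs. Keep each with probability $\pi(x)\ge\pi_0$, and label it from a law $q_x$ with $\mathbb E_x\mathrm{KL}(p_x\|q_x)\le\delta$. With probability at least $1-\beta$, every θ with $\|\theta\|\le N$ for which the sum of $f_\theta$ over the kept examples is at most 1 satisfies*

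$$\Delta(\theta)\le\frac{40\rho}{\pi_0}(\delta+\nu),\qquad \nu=\frac{n\log(\rho m_0)+\log(1/\beta)+1}{m_0}.$$

*Proof.* The gradient of $f_\theta$ is a difference of two expectations of $\phi$. Hence $f_\theta$ is $2N^3$-Lipschitz in θ, and $|f_\theta|\le\rho-2$.

Fix θ and $x$, and write $f=f_\theta$, $p=p_x$, $q=q_x$. Every real $z$ satisfies $z^2\le(2+|z|)(e^{-z}-1+z)$. Since $\mathbb E_pe^{-f}=1$, we get

$$\mathbb E_pf^2\le\rho\,\mathbb E_pf.$$

Let $\lambda=1/(10\rho)$ and $g=-\lambda f+\lambda^2f^2$. Then $e^{-\lambda f}\le1+g$ and $|g|\le2\lambda|f|\le1$. Let $H^2=\sum_y(\sqrt q-\sqrt p)^2\le\mathrm{KL}(p\|q)$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ gives

$$\mathbb E_qg\le\mathbb E_pg+2H^2+\mathbb E_pg^2\le(-\lambda+5\lambda^2\rho)\,\mathbb E_pf+2H^2=-\tfrac\lambda2\mathbb E_pf+2H^2.$$

Let $I$ indicate that the example is kept. Using $\pi_0\le\pi(x)\le1$ and $\mathbb E_pf\ge0$, we obtain

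$$\mathbb E\,e^{-\lambda If_\theta}\le1-\tfrac12\lambda\pi_0\Delta(\theta)+2\delta.$$

By Markov's inequality, the sum of $f_\theta$ over the kept examples is at most 2 with probability at most

$$\exp\big(1-m_0[\tfrac12\lambda\pi_0\Delta(\theta)-2\delta]\big).$$

The ball of radius $N$ has a net of radius $1/(2N^3m_0)$ with at most $(\rho m_0)^n$ points. With probability at least $1-\beta$, every net point $\theta'$ whose sum is at most 2 therefore satisfies $\Delta(\theta')\le20\rho(2\delta+\nu)/\pi_0$. Moving from θ to its nearest net point changes the sum by at most 1, and changes Δ by at most $1/m_0\le\nu$. ∎

For $C\in\mathcal C$, let $\Delta_C$ be $\Delta(\theta_C)$ with $F=\partial C$. Consider the stage for $C$, with its set $S$, and condition on the earlier stages.

The event $S\subseteq Z$ is independent of $y$ given $x$. Given $x$ and $y_S$, the true labels of the components of $\mathcal V\setminus S$ are independent, and component $C'$ has law $p_{\theta^*}(y_{C'}\mid x,y_{\partial C'})$. The chain rule and the data processing inequality thus show that the law $q_x$ produced by step 2 satisfies

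$$\mathbb E_x\mathrm{KL}(p_x\|q_x)\le\sum_{C'\in\mathcal K(C,S)}\Delta_{C'}.$$

Since $\theta^*$ is feasible in step 3, Lemma 1 applies to $\theta_C$. Take $\beta=1/(10|\mathcal C|)$. With probability at least $0.9$, every stage satisfies

$$\Delta_C\le40\rho\,\tau^{-w(S)}\Big(\nu+\sum_{C'\in\mathcal K(C,S)}\Delta_{C'}\Big).$$

The sum has at most $N$ terms, each with $\kappa(C')\le\kappa(C)-w(S)$. By induction,

$$\Delta_C\le\big(40\rho(N+1)/\tau\big)^{\kappa(C)}\,\nu.$$

Now $\Delta_{\mathcal V}$ is the left side of (3). So $m_0=N^{O(\kappa)}\varepsilon^{-2}\tau^{-\kappa}\log(2/(\varepsilon\tau))$ suffices, and there are $|\mathcal C|\le1+N|\mathcal S|$ stages. Marginal inference provides the samples in step 2 and the gradients in step 3, which is solved by projected gradient ascent. ∎

### B Proof of Theorem 3

The graph, the design and $k$ are constants, and $d\to\infty$. For an LWE secret $s$ and a point $\xi=(a,b)\in\mathbb R^d\times\mathbb R$, put $t(\xi)=b-a^Ts$. Set

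$$T=d^2+1,\qquad B=20T,\qquad \eta=\tfrac18B^{-k|\mathcal S|}.$$

On the cube $[0,1)^{d+1}$ we have $|t|\le T$. Fix a bijection $\iota$ from $\{1,\dots,k\}\times\mathcal S$ to $\{1,\dots,k|\mathcal S|\}$, and define the periods $\omega_{j,S}=1+B^{-\iota(j,S)}$.

**Step 1: a forest of plays.** We build a forest that does not depend on $s$ or τ. A node $u$ has a center $t_u$, a depth $j_u$, a cost $w_u<k$ and a connected region $C_u$, with

$$w_u+\kappa(C_u)\ge k. \tag{6}$$

There is one root for each center in $\frac12\mathbb Z\cap[-T-1,T+1]$. It has depth 1, cost 0 and region $\mathcal V$.

Call a pair $(u,S)$ with $S\in\mathcal S$ *concealed* if $w_u+w(S)<k$. For such a pair, (5) and (6) provide a region $C'\in\mathcal K(C_u,S)$ with $w_u+w(S)+\kappa(C')\ge k$. Give $u$ one *$S$-child* for each center

$$t_u+i\,\omega_{j_u,S}\in[-T-1,T+1],\qquad i\in\mathbb Z\setminus\{0\}.$$

These children have depth $j_u+1$, cost $w_u+w(S)$ and region $C'$. All depths are at most $k$, so the number $U$ of nodes is polynomial in $d$.

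Distinct nodes have distinct centers. Indeed, a node reached from its root by the choices $(S_1,i_1),(S_2,i_2),\dots$ has center

$$\Big(t_{\rm root}+\sum_ji_j\Big)+\sum_ji_jB^{-\iota(j,S_j)},\qquad 0<|i_j|\le2T+2\le B/5.$$

The bracket lies in $\frac12\mathbb Z$, and the last sum has absolute value below $1/4$, so the center determines both. Signed base-$B$ digits of this size are unique. They determine all the choices, and then the root. All centers are multiples of $8\eta$, so they are at least $8\eta$ apart.

Define the following subsets of the cube:

$$\mathrm{Band}(u)=\{\xi:|t(\xi)-t_u|\le\eta\},\qquad \mathrm{Comb}(t_0,\omega)=\{\xi:\mathrm{dist}(t(\xi),t_0+\omega\mathbb Z)\le\eta\}.$$

The bands are disjoint and have volume at most $2\eta$. The root bands make up $\mathrm{Comb}(0,1)$ and $\mathrm{Comb}(\frac12,1)$, each of volume exactly $2\eta$. For a concealed pair $(u,S)$, the set $\mathrm{Comb}(t_u,\omega_{j_u,S})$ is the union of the bands of $u$ and of its $S$-children.

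**Step 2: inputs and labels.** The set $\mathcal Y_v$ consists of all sets of at most $k$ nodes whose regions contain $v$. For a node $u$, define the labeling

$$y(u)_v=\{u':\ u'\text{ is }u\text{ or an ancestor of }u,\text{ and }v\in C_{u'}\}.$$

The region of an $S$-child is disjoint from $S$. Hence

$$y(u')_S=y(u)_S\quad\text{whenever }u'\text{ is an }S\text{-child of }u. \tag{7}$$

A point $\xi\in\mathrm{Band}(u)$ receives the labeling $y(u)$. Its input $x$ is $\xi$ rounded down to multiples of $\eta/T$. Then $|t(x)-t_u|\le2\eta$, so $x$ determines $u$.

**Step 3: the data are separable.** For each node $u$, fix an object $v_u\in C_u$. If $u$ is not a root, choose $v_u$ equal or adjacent to an object $v'_u$ in the region of its parent. This is possible because the two regions touch.

Let $\mathrm{viol}(y)$ count the violations of the following unary and pairwise constraints:

- for each node $u$ and each edge $\{v,v'\}\subseteq C_u$, we have $u\in y_v$ if and only if $u\in y_{v'}$;
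- for each non-root $u$, if $u\in y_{v_u}$, then the parent of $u$ belongs to $y_{v'_u}$.

Regions are connected. So a labeling without violations marks each node on all of its region or on none of it, and the marked set is closed under taking parents.

Put $g_u(x)=2-(t(x)-t_u)^2/(4\eta^2)$. Then $|g_u|\le M:=2+(2T+1)^2/(4\eta^2)$. With $W=2kM$, use the score

$$\sum_u[\![u\in y_{v_u}]\!]\,W^{j_u}g_u(x)\;-\;UMW^k\,\mathrm{viol}(y). \tag{8}$$

This has the form $\theta^{*T}\phi(x,y)$, where $\theta^*$ lists the monomials of degree at most two in $s$. The features have the form (1) and do not depend on $s$.

Let $x$ come from $\mathrm{Band}(u)$. Then $g_u(x)\ge1$, and $g_{u'}(x)\le-7$ for every other node. The labeling $y(u)$ has score at least $W^{j_u}-kMW^{j_u-1}\ge1$. Any other labeling falls into one of three cases:

- It has a violation, and its score is at most 0.
- It has no violation and does not mark $u$, and its score is at most 0.
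- It has no violation and marks $u$, all its ancestors and some further node. Its score is then lower than that of $y(u)$ by at least 1.

So the data are separable. Replace $\theta^*$ by $d\theta^*$. The model (2) then returns $y(u)$ except with probability $|\mathcal Y|e^{-d}$, which is negligible, and the rest of the proof applies to both settings. The size $N$ is polynomial in $d$ and does not depend on τ.

**Step 4: the annotation process.** Let $2\tau\le1/|\mathcal S|$. The joint law of $(\xi,Z)$ is the normalized sum of the following terms. Each term is Lebesgue measure on a set, multiplied by a weight.

| Term | Set of points ξ | $Z$ | Weight |
|---|---|---|---|
| two root terms | $\mathrm{Comb}(0,1)$, $\mathrm{Comb}(\frac12,1)$ | $\emptyset$ | $1$ |
| concealed pair $(u,S)$ | $\mathrm{Comb}(t_u,\omega_{j_u,S})$ | $S$ | $(2\tau)^{w_u+w(S)}$ |
| unconcealed pair $(u,S)$ | $\mathrm{Band}(u)$ | $S$ | $(2\tau)^{w_u+w(S)}$ |

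On $\mathrm{Band}(u)$, the term that created $u$ contributes the density $(2\tau)^{w_u}$. This is a root term or a term of the parent of $u$. The only other contributions come from the pairs $(u,S)$. Therefore

$$\Pr(Z=S\mid\xi)\ge\frac{(2\tau)^{w(S)}}{1+\sum_{S'\in\mathcal S}(2\tau)^{w(S')}}\ge\tau^{w(S)}.$$

Averaging over ξ given $x$ proves (4). The labels are missing at random because $y$ is a function of $x$. For the model (2), keep the same joint law of $(x,Z)$.

Suppose that an efficient learner has exponent $\alpha<k$, and run it with $\varepsilon=0.1$. Its sample size is $m\le\mathrm{poly}(d)\,\tau^{-\alpha}$. Choose $\tau=d^{-c}$ with an integer constant $c$ so large that

$$U\tau\to0\qquad\text{and}\qquad mU\tau^k\to0.$$

By the first limit, the root terms have total probability $1-o(1)$. The unconcealed terms have total probability at most $U|\mathcal S|(2\tau)^k$. By the second limit, deleting them changes the law of the whole training set by $o(1)$ in total variation.

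**Step 5: simulation without the secret.** Each remaining term is supported on a comb, and by (7) its annotation $(Z,y_Z)$ is a known constant. It remains to sample the points.

Take a challenge sample from $\mathbb Z_Q^{d+1}$. Add independent uniform $[0,1)$ variables to its coordinates and divide by $Q$, obtaining $(\bar a,\bar b)$. In the LWE case, $\bar a$ is uniform, and $\bar b-\bar a^Ts$ is within $(d+T)/Q$ of an integer. For a comb with parameters $(t_0,\omega)$, draw ζ uniformly from $[-\eta,\eta]$ and set

$$\xi=\big(\omega\bar a,\ (\omega\bar b+t_0+\zeta)\bmod\omega\big).$$

Modulo ω, the value $t(\xi)$ equals $t_0+\zeta$ plus an error that is independent of ζ and at most $2(d+T)/Q$ in absolute value. So ξ is within total variation $(d+T)/(\eta Q)$ of the uniform law on

$$\{\xi\in[0,\omega)^{d+1}:\mathrm{dist}(t(\xi),t_0+\omega\mathbb Z)\le\eta\}.$$

That law has density $1/(2\eta\omega^d)$.

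To generate an example, select a remaining term with probability proportional to its weight times $\omega^d$, and generate ξ as above. If ξ lies outside the unit cube, restart with a new term. The factors $\omega^d$ cancel, so the accepted example has the required law, up to the stated error.

We have $\omega^d\le3$, so a trial selects a root term with probability $1-o(1)$, and such a trial is always accepted. Thus $d$ trials per example suffice, except with negligible probability. Choose a polynomially bounded prime $Q\ge md^2(d+T)/\eta$. The total simulation error is then $o(1)$. Polynomially many bits of precision suffice for the continuous variables.

**Step 6: the distinguisher.** Train the learner on the simulated examples, enforcing its time bound. Choose $t_0\in\{0,\frac12\}$ uniformly, and use a fresh challenge sample to generate an input $x$ from $\mathrm{Comb}(t_0,1)$. Choose an object $v$ uniformly. Accept if the predicted label of $v$ contains exactly one root, and the center of that root is congruent to $t_0$ modulo 1.

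In the LWE case, the learner succeeds with probability at least $2/3-o(1)$. The Bayes risk is $o(1)$, and the test input is within $o(1)$ of the input distribution. Roots have region $\mathcal V$, so a correct label at any object leads to acceptance. The acceptance probability is at least $\frac23\cdot0.9-o(1)=0.6-o(1)$.

In the uniform case, $t_0$ is independent of $x$ and of the training set, so the acceptance probability is at most $1/2$. This contradicts LWE. ∎

### C Proof of Theorem 4

For a bag $S$, let $C_S$ be the set of objects that occur in the subtree of $S$ but not in its parent bag. Then $\partial C_S\subseteq S\setminus C_S$. The set $C_S$ is the disjoint union of $S\cap C_S$ and the sets $C_{S'}$ of the children $S'$ of $S$. These last sets are mutually non-adjacent, and their boundaries lie in $S$.

Write $P_\theta$ for the law $p_\theta(y_{C_S}\mid x,y_{S\setminus C_S})$, and $\phi_S$ for the sum of the local features that involve $C_S$.

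Process the bags from the leaves upwards, using $m_0$ fresh examples for each. Start from $\theta_1=0$. If $S\not\subseteq Z$ in example $i$, put $g_i=0$. Otherwise retain $y_S$, and fill each $C_{S'}$ by sampling from the model of an independent, uniformly chosen iterate of the child $S'$. Call the result $\tilde y$, and put

$$g_i=\phi_S(x,\tilde y)-\mathbb E_{P_{\theta_i}}\phi_S.$$

Obtain $\theta_{i+1}$ by a step along $g_i$, projected onto the ball of radius $N$. Since $\|g_i\|\le2N^3$, the standard bound for projected gradient steps of size $1/(2N^2\sqrt{m_0})$ [12] gives

$$\sum_{i=1}^{m_0}(\theta^*-\theta_i)^Tg_i\le2N^4\sqrt{m_0}. \tag{9}$$

Let $R_S$ be the expectation of $\mathrm{KL}(P_{\theta_i}\|P_{\theta^*})$ over the training, a uniform index $i$, and a fresh true pair $(x,y)$. Let $q$ be the law of $\tilde y_{C_S}$ given $x$, $y_{S\setminus C_S}$ and the training of the earlier bags. Since $\log(P_{\theta^*}/P_\theta)$ equals $(\theta^*-\theta)^T\phi_S$ up to a constant,

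$$(\theta^*-\theta)^T\big(\mathbb E_q\phi_S-\mathbb E_{P_\theta}\phi_S\big)=\mathrm{KL}(P_\theta\|P_{\theta^*})+\mathrm{KL}(q\|P_\theta)-\mathrm{KL}(q\|P_{\theta^*}).$$

The chain rule and the convexity of KL give $\mathbb E\,\mathrm{KL}(q\|P_{\theta^*})\le\sum_{S'}R_{S'}$.

Take expectations in (9). The identity above is then weighted by $\pi_S(x)$, which lies in $[\pi_0,\Gamma\pi_0]$ for $\pi_0=\inf_x\pi_S(x)\ge\tau$. Dropping the middle divergence and dividing by $\pi_0m_0$ gives

$$R_S\le\Gamma\sum_{S'}R_{S'}+\frac{2N^4}{\tau\sqrt{m_0}}.$$

At the root, $C_S=\mathcal V$ and $R_S\le2JN^4\Gamma^D/(\tau\sqrt{m_0})$. Choose $m_0$ so that this is at most $\varepsilon^2/6$. By Markov's inequality, a random iterate of the root satisfies (3), with the arguments exchanged, with probability at least $2/3$. The total number of examples is $Jm_0$. ∎

### D Proof of Proposition 1

In the lower bounds, the robber keeps track of a connected subset of his region and moves to the component containing his next subset. This is legal whenever the next subset avoids $S$ and touches the current one.

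**Edges.** An edge cannot contain an object together with two of its neighbors. So a robber on a cycle can always stay where he is or step along the cycle, and $\kappa=\infty$. In a tree, he starts in the middle of a longest path and uses the same rule. He survives every round that he begins at an interior object of the path, hence at least $\lceil L/2\rceil-1$ rounds.

Conversely, the cops first take the central edge of the tree, or an edge at its center. The remaining subtrees have height at most $\lceil L/2\rceil-1$, counted in objects. The cops then repeatedly take the edge joining the top of the robber's subtree to its parent, which lowers the height by at least one.

**Sets of size at most $r$.** Seymour and Thomas [16] prove that $r$ cops win the jump-searching game exactly when the treewidth is below $r$.

**Chains.** Measure an interval by its number of objects plus one. Removing at most $r$ objects splits it into at most $r+1$ possibly empty intervals of the same total measure. The robber takes the largest, and he survives while its measure exceeds 1. This gives $\kappa\ge\log_{r+1}(L+1)$ for unit costs. Since $|S|+1\le2^{|S|}$, it also gives $\kappa\ge\log_2(L+1)$ for $w(S)=|S|$.

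For the upper bounds, the cops take the boundary of the robber's interval, which has at most two objects, and up to $r-2$ evenly spaced objects inside it. A measure $\ell$ drops to at most $\lceil\ell/(r-1)\rceil$, so $\lceil\log_{r-1}(L+1)\rceil$ rounds suffice. Taking $r=3$ gives the upper bound for $w(S)=|S|$. ∎
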